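# Time Priors for Parametric Flow Matching with Sharp Posterior Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching posterior estimation (FMPE) trains a vector field at times drawn from a user-chosen prior. Dax et al. observed that a power-law prior helps on posteriors with sharp bounds. We determine how much such a change can achieve. Our setting is a well-specified parametric family of posteriors with smooth bounded supports, in any dimension. We assume that every parameter direction moves the boundary and that some direction enlarges the support. FMPE minimizes its loss, with time and noise integrated out, over the exact vector fields of this family.

If the density jumps at the boundary, maximum likelihood reaches squared Hellinger error $1/N$ from $N$ simulations. FMPE with a uniform or fixed power-law prior has the sharp rate $1/(\sqrt N\log N)$. The exponent of a prior proportional to $t^\alpha$ affects only the constant, which decays as $\alpha^{-1/2}$. A prior proportional to $(1-t)^{-\beta}$ changes the rate, and attains $1/N$ exactly when $\beta>1/2$. For densities that vanish to order $\kappa\in[0,1)$ at the boundary, we find the rate for every $\beta<1$, and the threshold becomes $(1+\kappa)/2$. For $\kappa=1$, every fixed time prior loses a factor $\log N$.

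## 1 Introduction

Simulations are often the most expensive part of a scientific analysis, so an inference method should extract as much as it can from each of them. Neural posterior estimation (NPE) [2] fits a conditional density to simulated data by maximum likelihood. Dax et al. [1] introduced FMPE, which uses the flow matching loss [3] instead and thereby removes the architectural constraints of likelihood training.

The flow matching loss depends on a distribution over a time $t\in(0,1)$, called the *time prior*. In [1, Sec. 3.3] the uniform prior is replaced by a power law that favors late times. This is reported to help when the posterior has sharp bounds, as it does in the Two Moons benchmark. The evidence is empirical. It leaves open how large the gain can be, whether power laws are the right family, and whether any time prior makes FMPE as economical as NPE.

We answer these questions in a parametric setting where both methods search the same well-specified family of posteriors. Any difference in accuracy is then due to the loss. Tab. 1 shows the outcome for a density with a jump.

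**Table 1:** Squared Hellinger error from $N$ simulations at a jump, under the assumptions of Sec. 2.

| Method | Time prior | Error |
|---|---|---|
| NPE | none | $1/N$ |
| FMPE | uniform, or a fixed power law $t^\alpha$ | $1/(\sqrt N\log N)$ |
| FMPE | $(1-t)^{-\beta}$ with $0<\beta<1/2$ | $N^{-1/(2-2\beta)}$ |
| FMPE | $(1-t)^{-1/2}$ | $(\log N)/N$ |
| FMPE | $(1-t)^{-\beta}$ with $1/2<\beta<1$ | $1/N$ |

Within this setting we prove three results.

- We give matching upper and lower bounds on the FMPE error in terms of the sharpness of the bound and the behavior of the time prior at $t=1$ (Sec. 3.1). At a jump, a fixed power law needs almost the square of the NPE simulation budget, and a sufficiently singular prior closes this gap. When the density vanishes linearly, no fixed time prior attains the NPE rate.
- For power-law and singular priors, FMPE misses only $O_P((\log N)/N)$ of the posterior mass. The polynomial gaps come from mass placed *outside* the true support (Sec. 3.2).
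- At a jump, we find the limit law of the estimator for priors with a finite positive density at $t=1$. For the power law, its scale decays as $\alpha^{-1/2}$ (Sec. 3.3).

## 2 Preliminaries

**Posteriors with sharp bounds.** Let $b$ be a smooth function on $\mathbb R^d$ with $\nabla b\ne0$ on $\{b=0\}$, and let $\Omega=\{b>0\}$ be nonempty and bounded. Fix $\kappa\in[0,1]$ and a probability density $f$ that equals $ab^\kappa$ on $\overline\Omega$ and vanishes elsewhere, with $a$ smooth and positive. The case $\kappa=0$ is a jump, and $\kappa=1$ is a linear edge.

Our model is a normalizing flow with this base density,
$$q_\eta(\cdot|x)=(T_{\eta,x})_*f,\qquad \Omega_\eta(x)=T_{\eta,x}(\Omega).$$
The diffeomorphisms $T_{\eta,x}$ of $\mathbb R^d$ are jointly smooth in $\eta$, $x$ and their argument. The weights $\eta$ range over a compact convex neighborhood $K$ of $0\in\mathbb R^D$. The observation $x$ has a law with compact support $\mathcal X$, and the true posterior is $p=q_0$.

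Let $n(\omega)$ be the inner unit normal at $\omega\in\partial\Omega_0(x)$. Define $A(\omega)>0$ by $p(\omega+rn|x)\sim A(\omega)r^\kappa$ as $r\downarrow0$. We write $\partial_e$ for the derivative in $\eta$ along $e\in\mathbb R^D$, and set
$$V_e=(\partial_eT_{\eta,x})\circ T_{\eta,x}^{-1},\qquad \nu_e=-n\cdot V_e\big|_{\eta=0},\qquad J(e)=\mathbb E_x\int_{\partial\Omega_0(x)}A\,\nu_e^2\,dS .$$
Thus $\nu_e$ is the outward speed of the boundary, and it is linear in $e$. We assume the following throughout.

*Assumption 1.* The family is identifiable at $0$, and every direction moves the boundary. That is, $q_\eta\ne q_0$ for $\eta\ne0$, and $J(e)>0$ for $e\ne0$.

*Assumption 2.* The support can be enlarged. That is, some unit vector $e_*$ has $\nu_{e_*}>0$ on $\partial\Omega_0(x)$ for all $x\in\mathcal X$.

Examples are the uniform law on $[x+\eta_1,\,x+1+\eta_2]$ and the uniform law on a ball with unknown center and radius. We measure error by the squared Hellinger distance
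$$H^2(\eta)=\mathbb E_x\int\big(\sqrt{q_\eta}-\sqrt p\big)^2d\theta .$$
Lower bounds on $H^2$ also hold for the averaged forward KL divergence, which dominates it.

**The two estimators.** We observe $N$ independent simulations $(\theta_i,x_i)$. We write $P$ and $P_N$ for population and empirical means. NPE maximizes $P_N\log q_\eta$ over $K$.

For FMPE we use the optimal transport path $\theta_t=t\theta+(1-t)Z$ with $Z\sim\mathcal N(0,I)$, without terminal smoothing. The exact field of $q_\eta$ is $v^\eta_{t,x}(\theta_t)=\mathbb E_{q_\eta}[\theta-Z\mid\theta_t,x]$, and its flow generates $q_\eta$ as $t\to1$. These fields form the smallest class that contains the population minimizer for every member of the family. For a probability measure $\pi$ on $(0,1)$, define
$$\ell_\eta(\theta,x)=\int \mathbb E_Z\big|v^\eta_{t,x}(\theta_t)-(\theta-Z)\big|^2\,\pi(dt)\in[0,\infty].$$
Let $\hat\eta$ be any minimizer of $P_N\ell_\eta$ over $K$. One exists because $\ell_\eta$ is lower semicontinuous in $\eta$.

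**Time priors.** The prior $\pi$ does not depend on $N$. It has *order* $\beta<1$ if it has a density with $(1-t)^\beta\pi(t)\to c_\pi\in(0,\infty)$ as $t\to1$. It is *light* if $\int(1-t)^{\kappa-1}\pi(dt)<\infty$. Priors of order $\beta<\kappa$ are light, as are logit-normal priors. If $\kappa=1$, every prior is light.

The power laws $\pi_\alpha(t)=(1+\alpha)t^\alpha$, $\alpha>-1$, have order $0$. The density printed in [1] is proportional to $t^{1/(1+\alpha)}$, but the text there says that $\alpha=0$ is uniform, which fits $\pi_\alpha$. The printed density also has order $0$, so only Theorem 3(b) depends on this reading.

### Related work

The closest work is [1], which proposed the power law and bounded the KL divergence by the square root of the excess loss for smooth fields. Su et al. [12] prove a related bound. Huang, Li and Huang [13] find the sharp exponent for fields with Hölder continuous divergence, and give estimation rates. These KL bounds require bounded Jacobians, which rules out transporting a Gaussian to a bounded support. Gao and Jiao [14] allow a jump at the boundary of a known cube. They obtain nearly minimax Wasserstein rates with uniform times and separate networks on dyadic time intervals. In our problem the boundary must be learned, and the weights are shared across time. Support constraints are built into FMPE in [15].

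We follow Koehler, Heckett and Risteski [7] in comparing a score-based loss with maximum likelihood on a common parametric family. Chewi et al. [8] show that denoising score matching with the likelihood weighting is asymptotically efficient in regular models. The link between time weightings and likelihoods is developed in [9, 10], and [11] motivates weightings that diverge at $t=1$. On our path the likelihood weighting is $t/(1-t)$, which cannot be normalized to a time prior. We know of no earlier result that determines the rate at an unknown boundary as a function of the time prior.

The likelihood theory of such boundaries is classical [4, 5, 6], and Theorem 1(c) is included only for comparison. For $\kappa=0$, identity (7) below is the risk formula for Katz's estimator of a positive normal mean [16]. We also use standard peeling arguments [17] and the cone limits of constrained M-estimation [18].

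## 3 Learning sharp bounds with flow matching

### 3.1 Convergence rates

Put $\Lambda(\delta)=\delta^{1+\kappa}$ if $\kappa<1$, and $\Lambda(\delta)=\delta^2\log(\mathrm e+1/\delta)$ if $\kappa=1$. Lemma 6 shows that $H^2(\eta)\asymp\Lambda(|\eta|)$.

**Table 2:** The five regimes and their rates $\delta_N$. The functions $\Gamma$ and $S$ measure the curvature of the loss and the noise in its slope.

| Row | Time prior | $\delta_N$ | $\Gamma(\delta)$ | $S(\delta)$ |
|---|---|---|---|---|
| 1 | light | $N^{-1/2}$ | $1$ | $1$ |
| 2 | order $\beta=\kappa$ | $N^{-1/2}/\log N$ | $\log(1/\delta)$ | $1$ |
| 3 | order $\kappa<\beta<\frac{1+\kappa}2$ | $N^{-1/(2(1+\kappa-\beta))}$ | $\delta^{\kappa-\beta}$ | $1$ |
| 4 | order $\beta=\frac{1+\kappa}2$ | $((\log N)/N)^{1/(1+\kappa)}$ | $\delta^{\kappa-\beta}$ | $\sqrt{\log(1/\delta)}$ |
| 5 | order $\beta>\frac{1+\kappa}2$ | $N^{-1/(1+\kappa)}$ | $\delta^{\kappa-\beta}$ | $\delta^{(1+\kappa)/2-\beta}$ |

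Since $\beta<1$, rows 2–5 occur only for $\kappa<1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\pi$ belong to a row of Tab. 2.*

*(a) FMPE satisfies $|\hat\eta|=O_P(\delta_N)$ and $H^2(\hat\eta)=O_P(\Lambda(\delta_N))$.*

*(b) In rows 1–4 this rate is sharp:*
$$\lim_{c\downarrow0}\ \liminf_{N\to\infty}\ \Pr\big(H^2(\hat\eta)\ge c\,\Lambda(\delta_N)\big)\ge\tfrac12 .$$

*(c) NPE has $H^2=O_P(1/N)$, which is the rate of row 5. No estimator has squared Hellinger error $o_P(1/N)$ uniformly over true weights in a neighborhood of $0$.*

*Appendix B contains the proof.* For $\kappa<1$, a prior of order $\beta$ therefore matches NPE if and only if $\beta>(1+\kappa)/2$. For $\kappa=1$, every prior lies in row 1 and has error of order $(\log N)/N$.

The following heuristic explains the table. Moving the boundary outward by $\delta$ changes the field mainly in a layer of width $1-t$. This raises the population loss by about
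$$\delta^2\int(1-t+\delta)^{\kappa-1}\pi(dt)\asymp\delta^2\Gamma(\delta).$$
The same move changes the empirical loss by a random amount of size $\delta S(\delta)/\sqrt N$. The two effects balance at $\delta_N$.

### 3.2 Missed and leaked mass

An error in the support can either exclude possible parameters or admit impossible ones. We measure these two errors by
$$M_-(\eta)=\mathbb E_x\,p\big(\Omega_\eta(x)^c\,|\,x\big),\qquad M_+(\eta)=\mathbb E_x\,q_\eta\big(\Omega_0(x)^c\,|\,x\big).$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $\int(1-t)^{-2}\pi(dt)=\infty$, as holds for all orders $\beta\ge-1$. Then $M_-(\hat\eta)=O_P((\log N)/N)$. If also $\kappa<1$ and $\pi$ lies in rows 1–3, then Theorem 1(a) and (b) hold with $M_+$ in place of $H^2$.*

*Appendix C contains the proof.* The mass coverage suggested in [1] thus holds here, although the fields violate the regularity assumptions made there. Excluding a training point costs infinite loss, while a slightly oversized support costs very little.

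### 3.3 The gain from a power law

All power laws share one rate, so we compare them through their limit laws. Let $\mathcal C=\{h\in\mathbb R^D:\nu_h\ge0\text{ everywhere}\}$ be the closed convex cone of outward directions. We identify the quadratic form $J$ with its matrix.

**Theorem 3.** *Let $\kappa=0$, and let Assumptions 1 and 2 hold. There are universal constants $c_1,c_2>0$ with the following properties.*

*(a) If $\pi$ has order $0$, then $\sqrt N\log N\cdot\hat\eta$ converges in law to*
$$h_\pi=\operatorname*{argmin}_{h\in\mathcal C}\Big\{h\cdot W+\tfrac12c_1c_\pi J(h)\Big\},\qquad W\sim\mathcal N(0,\Sigma_\pi).$$
*Here $\Sigma_\pi=P\psi\psi^\top$, and $\psi$ is the gradient of $\ell_\eta$ at $\eta=0$.*

*(b) As $\alpha\to\infty$, the vector $\sqrt\alpha\,h_{\pi_\alpha}$ converges in law to*
$$\frac{\sqrt{c_2}}{c_1}\operatorname*{argmin}_{h\in\mathcal C}\Big\{h\cdot W_0+\tfrac12J(h)\Big\},\qquad W_0\sim\mathcal N(0,J).$$

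*Appendix D contains the proof.* The last limit is nonzero whenever $e_*\cdot W_0<0$, so the scale $\alpha^{-1/2}$ is exact. For $D=1$, the limit in (a) vanishes with probability $1/2$. Hence the constant $1/2$ in Theorem 1(b) cannot be raised in general.

## 4 Conclusions

In the families studied here, the behavior of the time prior at $t=1$ determines how many simulations FMPE needs to locate a sharp bound. At a jump, the power law of [1] improves the constant but keeps a nearly quadratic gap to NPE in the simulation budget. Drawing $t=1-U^3$ with $U$ uniform gives a prior of order $2/3$ and closes the gap in rate. At a linear edge, a logarithmic gap remains for every fixed prior.

These statements concern exact minimization over finitely many weights shared across time, with time and noise integrated out. They do not cover growing networks, finitely many noise draws, or priors that change with $N$.

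## Appendix A: Vector fields near a sharp bound

We suppress $x$, since all estimates are uniform over $\mathcal X$. Constants $c,C>0$ depend on the family, and from Appendix B on they may also depend on $\pi$. We write
$$s=1-t,\qquad \sigma=s/t,\qquad \bar z=1+|z|,\qquad k(r,s)=\frac{s}{(r+s)^2}.$$
Let $r_\eta(\theta)$ be the distance from $\theta$ to $\partial\Omega_\eta$, and let $r=r_0$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and $\Phi$ the standard normal distribution function.

Smoothness and compactness give four geometric facts.

**(G1)** On $\Omega_\eta$ we have $q_\eta=a_\eta b_\eta^\kappa$, where $a_\eta\asymp1$ and $b_\eta=b\circ T_\eta^{-1}\asymp r_\eta$ have bounded derivatives. Hence $q_\eta(r_\eta\le\rho)\le C\rho^{1+\kappa}$. Integrating this bound gives, for $\tau\ge0$,
$$\mathbb E_{q_\eta}k(r_\eta+\tau,s)^2\le Cs^2(s+\tau)^{\kappa-3}\le C(s+\tau)^{\kappa-1}.\tag{1}$$

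**(G2)** In a fixed layer along $\partial\Omega_0$, the formula $\theta=\omega+rn(\omega)$ defines coordinates. In these, $p\,d\theta=(A(\omega)+O(r))\,r^\kappa\,dr\,dS$.

**(G3)** The map $T_\eta T_{\eta'}^{-1}:\overline\Omega_{\eta'}\to\overline\Omega_\eta$ is uniformly bi-Lipschitz and moves points by at most $C|\eta-\eta'|$.

**(G4)** Since $\partial_eb_\eta=-V_e\cdot\nabla b_\eta$, Assumption 2 gives $\partial_{e_*}b_\eta\ge c$ near $\partial\Omega_0$ for small $\eta$. So for small $\tau\le\tau'$, every $\theta\in\Omega_{\tau e_*}$ lies in $\Omega_{\tau'e_*}$, and
$$r_{\tau'e_*}(\theta)\ge c\,\big(r_{\tau e_*}(\theta)+\tau'-\tau\big).$$

Given $y\in\mathbb R^d$, let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the law of $\theta'$ with density proportional to $q_\eta(\theta')\varphi_\sigma(y-\theta')$. Put $\zeta=(y-\theta')/\sigma$ and
$$m_\eta(y)=\langle\zeta\rangle=-\sigma\nabla\log(q_\eta*\varphi_\sigma)(y).$$
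Then $v^\eta_t(ty)=y-m_\eta(y)/t$. At $y=\theta+\sigma z$ the regression target is $\theta-z=y-z/t$. The loss is therefore $\ell_\eta=\int g_\eta\,d\pi$, where $g_\eta=\mathbb E_Z|R_\eta|^2$ and
$$R_\eta=\frac{m_\eta(\theta+\sigma z)-z}{t}=\frac{\theta-\langle\theta'\rangle}{s}.\tag{2}$$

For smooth $F$ we have $\partial_e\int F\,dq_\eta=\int V_e\cdot\nabla F\,dq_\eta$. Applying this to the numerator and denominator of $\langle\zeta\rangle$ yields
$$s\,\partial_eR_\eta=\sigma\,\partial_em_\eta=\operatorname{Cov}(\zeta,\zeta\cdot V_e)-\langle V_e\rangle.\tag{3}$$

**Lemma 1.** *Let $\eta\in K$ and $|e|=1$. For $\theta\in\overline\Omega_\eta$,*
$$|R_\eta|\le C\bar z,\qquad|\partial_eR_\eta|\le C\bar z^4\,k(r_\eta(\theta),s).\tag{4}$$
*For $\theta\in\overline\Omega_0$,*
$$|R_\eta|\le C\big(\bar z+|\eta|/s\big),\qquad|\partial_eR_\eta|\le C\big(\bar z+|\eta|/s\big)^4\,k(r(\theta),s).\tag{5}$$

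*Proof.* If $\sigma\ge1$, then $s\ge1/2$ and $k\asymp1$. Also $|\zeta|\le C\bar z$, because the support is bounded. So (4) follows from (2) and (3).

Now let $\sigma\le1$, so that $\sigma\asymp s$, and write $\rho=r_\eta(\theta)$. By (G1), the ball $\mathbb B(\theta,u)$ has $q_\eta$-mass at most $Cu^d(\rho+u)^\kappa$. For $u\le1$ its mass is also at least $cu^d(\rho+u)^\kappa$, because the boundary is smooth. Thus
$$q_\eta(\mathbb B(\theta,j\sigma))\le Cj^{d+1}q_\eta(\mathbb B(\theta,\sigma))\qquad(j\ge1).$$
Summing over the shells $j\le|\zeta|<j+1$ gives
$$\big\langle \mathrm e^{|\zeta|^2/4}\big\rangle\le\frac{\sum_{j\ge0}\mathrm e^{-j^2/4}\,q_\eta(\mathbb B(\theta,(j+\bar z)\sigma))}{\mathrm e^{-\bar z^2/2}\,q_\eta(\mathbb B(\theta,\sigma))}\le C\bar z^{d+1}\mathrm e^{\bar z^2/2}.$$
By Jensen's inequality, $\langle|\zeta|^2\rangle\le C\bar z^2$. Hence $|R_\eta|\le C\bar z$ and $|\partial_eR_\eta|\le C\bar z^2/s$. This proves (4) when $\sigma\bar z\ge\rho/4$, since then $1/s\le C\bar z^2k(\rho,s)$.

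Suppose that $\sigma\bar z<\rho/4$. Then $y\in\Omega_\eta$ and $r_\eta(y)\in[3\rho/4,5\rho/4]$, so $Q=q_\eta*\varphi_\sigma$ satisfies $Q(y)\ge c\rho^\kappa$. Let $w$ be $q_\eta$ or a component of $q_\eta V_e$. We claim that
$$|\nabla^j(w*\varphi_\sigma)(y)|\le C\rho^{\kappa-j},\qquad j=1,2.$$
Split $w$ with a smooth cutoff that equals $1$ on $\mathbb B(y,\rho/4)$ and is supported in $\mathbb B(y,\rho/2)$. The inner part has $j$-th derivatives bounded by $C\rho^{\kappa-j}$. The outer part is bounded at $y-u$ by $C\rho^{\kappa-j}|u|^j$, and $\int|u|^j|\nabla^j\varphi_\sigma(u)|\,du\le C$. This proves the claim. Since $\partial_eQ=-\operatorname{div}\big((q_\eta V_e)*\varphi_\sigma\big)$, we obtain
$$|\partial_em_\eta|=\sigma\left|\frac{\nabla\partial_eQ}{Q}-\frac{\partial_eQ\,\nabla Q}{Q^2}\right|\le\frac{C\sigma}{\rho^2},$$
which completes (4).

For (5), put $\theta^\circ=T_\eta T_0^{-1}\theta$ and $z^\circ=z+(\theta-\theta^\circ)/\sigma$. The pair $(\theta^\circ,z^\circ)$ gives the same $y$. By (G3), $r_\eta(\theta^\circ)\asymp r(\theta)$ and $|z^\circ-z|/t\le C|\eta|/s$. Now apply (4) to this pair. ∎

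At small noise the boundary looks flat. Its profile is described by
$$F(u)=\int_0^\infty w^\kappa\varphi_1(u-w)\,dw,\qquad \lambda=F'/F.$$
For $\rho\ge0$ and a scalar standard normal $Z_1$, we also set
$$\gamma(\rho)=\mathbb E\lambda(\rho+Z_1),\qquad G(\rho)=\mathbb E\big(\lambda(\rho+Z_1)+Z_1\big)^2 .$$

**Lemma 2.** *Fix $L$. As $s\to0$, uniformly over $\omega\in\partial\Omega_0$, $|w|\le L$, $0\le\rho\le L$, $|\eta|\le L\sigma$ and $|e|=1$,*
$$\begin{aligned}\sigma\,\partial_em_\eta(\omega+\sigma w)&=-\lambda'(n\cdot w+\nu_\eta/\sigma)\,\nu_e\,n+o(1),\\ s\,\partial_eg_\eta(\omega+\sigma\rho n)&=\nu_e\,G'(\rho+\nu_\eta/\sigma)+o(1).\end{aligned}\tag{6}$$
*Here $G$ is extended to negative arguments by the same formula. Moreover $\lambda>0$, $\lambda'<0$, and*
$$G(\rho)=1+\kappa-\rho\,\gamma(\rho).\tag{7}$$

*Proof.* By compactness, it suffices to consider sequences along which $x,\omega,w,\rho,e$ and $\eta/\sigma$ converge. A Taylor expansion gives
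$$b_\eta(\omega+\sigma w')=\sigma|\nabla b_0(\omega)|\,\big(n\cdot w'+\nu_\eta/\sigma+o(1)\big).$$
Let $\bar\nu$ be the limit of $\nu_\eta/\sigma$. For almost every $w'$, the function $\sigma^{-\kappa}q_\eta(\omega+\sigma w')$ converges to $A\,(n\cdot w'+\bar\nu)^\kappa$ where the bracket is positive, and to $0$ elsewhere. It is bounded by $C(1+|w'|)^\kappa$, so the moments in (3) converge.

The Gaussian convolution of the limit is $AF(u)$, where $u=n\cdot w+\bar\nu$. Therefore
$$\langle\zeta\rangle\to-\lambda(u)\,n,\qquad \operatorname{Cov}(\zeta,\zeta)\to I+\lambda'(u)\,nn^\top .$$
On this scale $V_e$ tends to a constant vector with $n\cdot V_e=-\nu_e$. This gives the first line of (6). The second follows from $\partial_eg_\eta=2\mathbb E_Z[R_\eta\cdot\partial_eR_\eta]$, with domination by (5).

We have $F'>0$, so $\lambda>0$. The function $\sigma^\kappa F(u/\sigma)$ is a Gaussian convolution at scale $\sigma$, so it is annihilated by $\partial_\sigma-\sigma\partial_u^2$. Hence $F''+uF'=\kappa F$, that is,
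$$\lambda'+\lambda^2+u\lambda=\kappa .$$
As a convolution of log-concave functions, $F$ is log-concave, so $\lambda'\le0$. At a zero of $\lambda'$ we would have $\lambda''=0$, and differentiating the last display would give $\lambda=0$. Thus $\lambda'<0$.

Finally, evaluate $\lambda$ at $\rho+Z_1$. Gaussian integration by parts gives
$$G=1+\mathbb E[\lambda^2+\lambda'+Z_1\lambda]=1+\kappa-\rho\,\mathbb E\lambda.\qquad∎$$

## Appendix B: Convergence rates

Throughout this appendix $\delta\le\delta_0$, where $\delta_0$ is a small constant. Define $\Psi(r)=\int k(r,s)\,d\pi$. In every row of Tab. 2,
$$\int(s+\delta)^{\kappa-1}d\pi\le C\,\Gamma(\delta),\qquad\|\Psi(r+\delta)\|_{L^2(P)}\le C\,S(\delta).\tag{8}$$
The first bound is a direct integration. For a light prior, the second follows from (1) and Minkowski's inequality, since $\int s^{(\kappa-1)/2}d\pi<\infty$. In rows 2–5 we have $\Psi(r)\le Cr^{-\beta}$ if $\beta>0$, and $\Psi(r)\le C\log(\mathrm e+1/r)$ if $\beta=0$. We then integrate against $r^\kappa dr$. In rows 1–3 this also shows that $\Psi(r)\in L^2(P)$.

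Inspection of Tab. 2 shows that
$$\delta^{1/2}\,\Gamma(\delta)/S(\delta)\ \text{ is nondecreasing},\qquad\sqrt N\,\delta_N\Gamma(\delta_N)\asymp S(\delta_N).\tag{9}$$

We use the following maximal inequality [17, Example 19.7 and Corollary 19.35]. If $f_0=0$ and $|f_h-f_{h'}|\le\dot f\,|h-h'|$ on the ball $|h|\le\delta$ in $\mathbb R^D$, then
$$\mathbb E\sup_{|h|\le\delta}|(P_N-P)f_h|\le C_D\,\delta\,\|\dot f\|_{L^2(P)}/\sqrt N.\tag{10}$$

### B.1 The population loss

Let $Y=\theta+\sigma Z$. Under the true law, $m_0(Y)=\mathbb E[Z|Y,x]$. Hence every square-integrable $R=(m(Y,x)-Z)/t$ satisfies
$$\mathbb E|R|^2-\mathbb E|R_0|^2=\mathbb E|R-R_0|^2.\tag{11}$$

**Lemma 3.** *(i) $I_s(e):=\mathbb E|\partial_eR_0|^2>0$ for all $s\in(0,1)$ and $e\ne0$.*

*(ii) If $\delta/2\le|\eta|\le\delta$, then $\int_{s\ge\delta}\mathbb E|R_\eta-R_0|^2d\pi\ge c\,\delta^2\Gamma(\delta)$.*

*(iii) $0\le P(\ell_{\delta e_*}-\ell_0)\le C\delta^2\Gamma(\delta)$.*

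*Proof.* (i) Suppose that $I_s(e)=0$. Then, for almost every $x$, the function $\partial_e\log(q_\eta*\varphi_\sigma)|_{\eta=0}$ is constant in $y$. The constant is zero because total mass is preserved. Gaussian convolution is injective, so $\operatorname{div}(q_0V_e)=0$ as a distribution. Hence $\partial_em_0=0$ at every noise level. This contradicts (6), since $\lambda'<0$ and $J(e)>0$.

(ii) Suppose first that $\pi$ is light, and fix $s_1>0$ with $\pi(s\ge s_1)>0$. If $\eta_j\to0$ and $\eta_j/|\eta_j|\to e$, Fatou's lemma gives
$$\liminf_j|\eta_j|^{-2}\int_{s\ge s_1}\mathbb E|R_{\eta_j}-R_0|^2d\pi\ge\int_{s\ge s_1}I_s(e)\,d\pi>0.$$
Compactness of the unit sphere proves the claim.

In rows 2–5, let $|\eta|\le s$, and restrict to $|Z|\le1$ and $\theta=\omega+rn$ with $r\le\sigma$. We integrate (6) along the segment from $0$ to $\eta$. Since $-\lambda'$ is bounded below on compact sets,
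$$|R_\eta-R_0|^2\ge s^{-2}\big(c\,\nu_\eta^2-o(1)|\eta|^2\big)\qquad(s\to0).$$
By (G2) and Assumption 1, there is $s_0>0$ such that $\mathbb E|R_\eta-R_0|^2\ge c|\eta|^2s^{\kappa-1}$ for $|\eta|\le s\le s_0$. Integrating over $\delta\le s\le s_0$ proves the claim.

(iii) By (G4) and (4), $|\partial_{e_*}R_{\tau e_*}|\le C\bar z^4k(r+\tau,s)$ on $\Omega_0$ for $0\le\tau\le\delta$. Minkowski's inequality and (1) give
$$\mathbb E|R_{\delta e_*}-R_0|^2\le C\Big(\int_0^\delta(s+\tau)^{(\kappa-1)/2}d\tau\Big)^2\le C\delta^2(s+\delta)^{\kappa-1}.$$
Now use (11) and (8). ∎

### B.2 A regularized loss

The loss $\ell_\eta$ can be infinite when the support shrinks. We therefore compare it with a loss in which the field is frozen near the boundary at very late times.

By (G3), we can fix $C_0\ge1$ with the following property. If $|\eta|\le\delta$, every point $y$ of
$$U_\delta=\{y\in\Omega_0:r(y)\ge C_0\delta\}$$
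lies in $\Omega_\eta$ and has $r_\eta(y)\ge r(y)/2$. For $\varepsilon\in(0,1]$, let $\tilde R_\eta=R_0$ if $s<\varepsilon\delta$ and $Y\notin U_\delta$, and let $\tilde R_\eta=R_\eta$ otherwise. Put $\tilde\ell_\eta=\int\mathbb E_Z|\tilde R_\eta|^2d\pi$, so that $\tilde\ell_0=\ell_0$. The freezing depends on $(\theta,Z)$ only through $Y$, so (11) applies to $\tilde R_\eta$.

**Lemma 4.** *Let $|\eta|\le\delta$, $|e|=1$ and $\theta\in\Omega_0$.*

*(i) We have $|\tilde R_\eta|\le C_\varepsilon\bar z$ and $|\partial_e\tilde R_\eta|\le C_\varepsilon\bar z^4k(r+\delta,s)$. Consequently*
$$\mathbb E\sup_{|\eta|\le\delta}|(P_N-P)(\tilde\ell_\eta-\ell_0)|\le C_\varepsilon\,\delta S(\delta)/\sqrt N.$$

*(ii) There is a function $B\ge0$, independent of $\eta$, such that $\ell_\eta\ge\tilde\ell_\eta-B$. If $\theta\in\overline\Omega_\eta$, then also $\ell_\eta\le\tilde\ell_\eta+B$. It satisfies*
$$\|B\|_{L^2(P)}\le C\delta S(\delta),\qquad PB\le C\pi(s<\varepsilon\delta)\,\delta^{1+\kappa}\le\iota(\varepsilon)\,\delta^2\Gamma(\delta),$$
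*where $\iota$ is bounded and $\iota(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* (i) For $s\ge\varepsilon\delta$, use (5) and $k(r,s)\le C_\varepsilon k(r+\delta,s)$. For $s<\varepsilon\delta$ and $y\notin U_\delta$, the derivative vanishes and (4) bounds $R_0$.

For $s<\varepsilon\delta$ and $y\in U_\delta$, apply (4) to the pair $(y,0)$. This gives $|m_\eta(y)|\le C$ and $|\partial_eR_\eta|\le Ck(r(y),s)$. The stated bounds follow from
$$r(\theta)+\delta+s\le C\bar z\,\big(r(y)+s\big).$$
Thus $|\nabla_\eta\tilde\ell_\eta|\le C_\varepsilon\Psi(r+\delta)$, and we conclude by (10) and (8).

(ii) By construction,
$$\ell_\eta-\tilde\ell_\eta=\int_{s<\varepsilon\delta}\mathbb E_Z\big[(|R_\eta|^2-|R_0|^2)\,1\{Y\notin U_\delta\}\big]\,d\pi .$$
On the event in this integral we have $r+\delta\le C\delta\bar z$. So the indicator is at most $C\bar z^4(\delta/(r+\delta))^4$. By (4), both comparisons hold with
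$$B=C\,\pi(s<\varepsilon\delta)\Big(\frac{\delta}{r+\delta}\Big)^4 .$$
By (G1), $PB\le C\pi(s<\varepsilon\delta)\delta^{1+\kappa}$ and $\|B\|_{L^2(P)}\le C\pi(s<\delta)\delta^{(1+\kappa)/2}$.

For a light prior, $\pi(s<\varepsilon\delta)\le\delta^{1-\kappa}\int_{s<\varepsilon}s^{\kappa-1}d\pi$. In rows 2–5, $\pi(s<\varepsilon\delta)\le C(\varepsilon\delta)^{1-\beta}$. Comparison with Tab. 2 gives the remaining bounds. ∎

### B.3 The upper bound

We first show that $\hat\eta\to0$ in probability. Let $\ell^\rho_\eta=\int_{s\ge\rho}g_\eta\,d\pi$. By (4),
$$\ell_\eta-\ell_0\ge\ell^\rho_\eta-\ell^\rho_0-C\pi(s<\rho).$$
By (5), $\ell_\eta^\rho$ is bounded and uniformly Lipschitz in $\eta$, so it obeys a uniform law of large numbers.

By (11), $P(\ell^\rho_\eta-\ell^\rho_0)$ increases as $\rho$ decreases. It is continuous in $\eta$. Once $\pi(s\ge\rho)>0$, it is also positive for $\eta\ne0$, because $m_\eta$ at a single noise level determines $q_\eta$. Its minimum outside a given neighborhood of $0$ therefore exceeds $2C\pi(s<\rho)$ for small $\rho$. This proves consistency.

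By (11) and Lemma 3(ii), $P(\tilde\ell_\eta-\ell_0)\ge c\delta^2\Gamma(\delta)$ on the shell $\delta/2<|\eta|\le\delta$, with $c$ independent of $\varepsilon$. Fix $\varepsilon$ with $\iota(\varepsilon)\le c/2$. If $\hat\eta$ lies in this shell, then
$$0\ge P_N(\ell_{\hat\eta}-\ell_0)\ge\frac c2\,\delta^2\Gamma(\delta)-|(P_N-P)B|-\sup_{|\eta|\le\delta}|(P_N-P)(\tilde\ell_\eta-\ell_0)|.$$
Let $\delta\ge\delta_N$. By Lemma 4, Markov's inequality and (9), this event has probability at most
$$\frac{CS(\delta)}{\sqrt N\,\delta\,\Gamma(\delta)}\le C\Big(\frac{\delta_N}{\delta}\Big)^{1/2}.$$
We sum over $\delta=2^j\delta_N\le\delta_0$ with $j\ge j_0$, use consistency, and let $j_0\to\infty$. This gives $|\hat\eta|=O_P(\delta_N)$.

### B.4 The lower bound

We show that an enlarged support often has smaller empirical loss than every model much closer to the truth. Put
$$X_\delta=\frac{\ell_{\delta e_*}-\ell_0}{\delta},\qquad\psi=\int\nabla_\eta g_\eta\big|_{\eta=0}\,d\pi .$$
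By (4), $|\psi|\le C\Psi(r)$. Also $P\psi=0$, because $\mathbb E[R_0|Y,x]=0$ and $\partial_eR_0$ is a function of $(Y,x)$.

**Lemma 5.** *In rows 1–4, $\operatorname{Var}X_\delta\ge cS(\delta)^2$ for small $\delta$. If $\delta=\xi\delta_N$ with $\xi>0$ fixed, then $\sqrt N(P_N-P)X_\delta/\sqrt{\operatorname{Var}X_\delta}$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Write $e=e_*$ and $\psi_\tau=\int\partial_eg_{\tau e}\,d\pi$. By (G4) and (4), on $\Omega_0$,
$$X_\delta=\frac1\delta\int_0^\delta\psi_\tau\,d\tau,\qquad|\psi_\tau|\le C\Psi(r+\tau).$$
In rows 1–3, dominated convergence gives $X_\delta\to e\cdot\psi$ in $L^2(P)$. In these rows it thus suffices to show that $e\cdot\psi$ is not almost surely zero.

*Row 1.* Let $q'=q_{-\delta e}$, whose support lies in $\Omega_0$. Under $q'$ we have $\mathbb E[R_{-\delta e}|Y,x]=0$. Therefore
$$\frac1\delta\,\mathbb E_{q'}[e\cdot\psi]=2\int\mathbb E_{q'}\Big[\frac{R_0-R_{-\delta e}}{\delta}\cdot\partial_eR_0\Big]\,d\pi .$$
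By (G4), (4) and (1), the inner expectation is bounded by $C\,\mathbb E_{q'}k(r_{-\delta e},s)^2\le Cs^{\kappa-1}$. This bound is $\pi$-integrable. For each $s$, the inner expectation tends to $I_s(e)>0$ as $\delta\to0$. So $\mathbb E_{q'}[e\cdot\psi]>0$ for small $\delta$. Since $q'\ll p$, the claim follows.

*Rows 2–4 with $\beta>0$.* Let $r\to0$ and $\tau/r\to0$ with $\tau\ge0$, and substitute $s=ru$. Values of $s$ bounded away from $0$ contribute $O(1)$ to $\psi_\tau$. On the remaining range, the integrand of $r^\beta\psi_\tau$ is dominated by $Cu^{1-\beta}(1+u)^{-2}$, which is integrable. By (6), uniformly in $\omega$,
$$r^\beta\psi_\tau(\omega+rn)\to c_\pi\nu_e\int_0^\infty\rho^{\beta-1}G'(\rho)\,d\rho=-c_\pi\nu_e(1-\beta)\int_0^\infty\rho^{\beta-1}\gamma(\rho)\,d\rho<0.\tag{12}$$
Here $\rho=1/u$, and we integrated by parts using (7). The boundary terms $\rho^\beta\gamma(\rho)$ vanish because $0<\beta<1$ and $\rho\gamma(\rho)\le1+\kappa$. Taking $\tau=0$ settles rows 2 and 3 for $\beta>0$.

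*Row 2 with $\beta=0$.* On the range $r\log(1/r)\le s\le1/\log(1/r)$, (6) gives $s\,\partial_eg_0(\omega+rn)\to\nu_eG'(0)$ uniformly. Since $k\le1/(r+s)$, the other values of $s$ contribute $O(\log\log(1/r))$. Thus
$$\frac{e\cdot\psi(\omega+rn)}{\log(1/r)}\to c_\pi\nu_eG'(0)=-c_\pi\nu_e\gamma(0)<0.$$

*Row 4.* By (12), $X_\delta\le-cr^{-\beta}$ on the layer $\delta^{1/2}\le r\le\delta^{1/4}$. Since $\kappa-2\beta=-1$, (G2) gives $PX_\delta^2\ge c\log(1/\delta)$. Lemma 3(iii) gives $PX_\delta\to0$, so the variance bound holds. For $\delta=\xi\delta_N$ we have
$$|X_\delta|\le C\delta^{-\beta}=O\big(\sqrt{N/\log N}\big)=o\big(\sqrt{N\operatorname{Var}X_\delta}\big).$$
Hence Lindeberg's condition holds. ∎

Fix $\xi\in(0,1)$ and put $\Delta_N=\delta_NS(\delta_N)/\sqrt N$. In rows 1–4 we have $S(\xi\delta_N)/S(\delta_N)\to1$. The constants below do not depend on $\xi$.

First take $\delta=\xi\delta_N$. Lemma 3(iii) and (9) give $\sqrt N\,PX_\delta\le C\xi^{1/2}S(\delta)$. By Lemma 5,
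$$\liminf_N\Pr\big(P_N(\ell_{\delta e_*}-\ell_0)\le-\xi^{3/2}\Delta_N\big)\ge\Phi(-C\xi^{1/2}).\tag{13}$$

Next apply Lemma 4 with $\varepsilon=1$ and radius $\delta'=\xi^2\delta_N$. Since $P(\tilde\ell_\eta-\ell_0)\ge0$, we have $P_N(\ell_\eta-\ell_0)\ge-\Xi$ for all $|\eta|\le\delta'$, where
$$\Xi=P_NB+\sup_{|\eta|\le\delta'}|(P_N-P)(\tilde\ell_\eta-\ell_0)|.$$
By Lemma 4 and (9), $\mathbb E\,\Xi\le C\xi^2\Delta_N$ for large $N$. Thus $\Xi<\xi^{3/2}\Delta_N$ except with probability $C\xi^{1/2}$. When this holds together with the event in (13), no point of the ball $|\eta|\le\delta'$ is a minimizer. We conclude that
$$\liminf_N\Pr\big(|\hat\eta|>\xi^2\delta_N\big)\ge\tfrac12-C\xi^{1/2}.\tag{14}$$

### B.5 Hellinger error and the NPE baseline

**Lemma 6.** *We have $H^2(\eta)\asymp\Lambda(|\eta|)$ on $K$. As $\eta\to0$,*
$$M_\pm(\eta)=\frac1{1+\kappa}\,\mathbb E_x\int_{\partial\Omega_0}A\,(\nu_\eta)_\pm^{1+\kappa}\,dS+o(|\eta|^{1+\kappa}),\tag{15}$$
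*where $(\cdot)_\pm$ are the positive and negative parts. For all $\eta\in K$ and $\delta>0$,*
$$\mathbb E_x\int\sup_{\eta'\in K,\ |\eta'-\eta|\le\delta}\big(\sqrt{q_{\eta'}}-\sqrt{q_\eta}\big)^2d\theta\le C\Lambda(\delta).\tag{16}$$

*Proof.* It suffices to prove (16) for small $\delta$. The two-sided layer $r_\eta\le C_0\delta$ has volume $O(\delta)$, and all the densities are $O(\delta^\kappa)$ there. Off this layer they all vanish outside $\Omega_\eta$. Off the layer and inside $\Omega_\eta$, (G1) gives $|\sqrt{q_{\eta'}}-\sqrt{q_\eta}|\le C\delta r_\eta^{\kappa/2-1}$. Integration proves (16), and with it the upper bound on $H^2$.

For small $\eta$, the boundary $\partial\Omega_\eta$ is the normal graph $\omega-(\nu_\eta+O(|\eta|^2))n$. Integrating the densities along normals gives (15). By Assumption 1, $M_++M_-\asymp|\eta|^{1+\kappa}$. Since $H^2\ge M_++M_-$, this proves the lower bound near $0$ when $\kappa<1$.

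For $\kappa=1$, consider $\theta=\omega+rn$ with $C_0|\eta|\le r\le c$. There $b_\eta-b_0=|\nabla b_0(\omega)|\nu_\eta+O(|\eta|r)$ and $q_\eta\asymp p\asymp r$. It follows that
$$\big(\sqrt{q_\eta}-\sqrt p\big)^2\ge c\,\nu_\eta^2/r-C|\eta|^2r .$$
Integration gives $H^2\ge c|\eta|^2\log(1/|\eta|)$ near $0$. Away from $0$, for every $\kappa$, the function $H$ is continuous and positive. ∎

*Proof of Theorem 1.* Parts (a) and (b) follow from Sec. B.3, (14) and Lemma 6.

For (c) we use the following consequence of [19, Theorem 2]. Suppose that, for all $0<u\le\epsilon$, the set $\{q_\eta:H(\eta)\le\epsilon\}$ is covered by $(C\epsilon/u)^{D'}$ brackets of Hellinger size $u$, with $C$ and $D'$ fixed. Then maximum likelihood has $H^2=O_P(1/N)$.

By Lemma 6, the weights of this set lie in a ball of radius $\delta$ with $\Lambda(\delta)\le C\epsilon^2$. Cover that ball by balls of radius $c\delta(u/\epsilon)^2$. Since $\Lambda(\delta)/\delta$ is nondecreasing, (16) turns each of them into a bracket of size $u$. So the condition holds with $D'=2D$.

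Finally, choose $\eta_N\to0$ with $H^2(\eta_N)=1/N$. The laws of $N$ simulations under $0$ and $\eta_N$ have Hellinger affinity $(1-1/(2N))^N\ge1/2$, so no test separates them consistently. An estimator with squared error $o_P(1/N)$ under both would give such a test. ∎

## Appendix C: Missed and leaked mass

*Proof of Theorem 2.* Let $\eta$ be small and $\theta\in\Omega_0\setminus\overline\Omega_\eta$. Since the boundary is smooth, $\theta$ has a unique nearest point $\theta^*$ in $\overline\Omega_\eta$. For fixed $z$, the measure $\langle\cdot\rangle$ concentrates at $\theta^*$ as $s\to0$. By (2) and Fatou's lemma,
$$\liminf_{s\to0}s^2g_\eta(\theta)\ge|\theta-\theta^*|^2>0 .$$
Hence $\ell_\eta(\theta)=\infty$. We know that $P_N\ell_0<\infty$ and that $\hat\eta$ is consistent. So with probability tending to one, $\theta_i\in\overline\Omega_{\hat\eta}(x_i)$ for all $i$.

Take a $1/N$-net of $K$ with $O(N^D)$ points. For a net point $\eta'$, let
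$$E_{\eta'}=\{(\theta,x):\operatorname{dist}(\theta,\Omega_{\eta'}(x))>C/N\}.$$
By (G3), if $|\eta-\eta'|\le1/N$, then $E_{\eta'}$ is disjoint from the support of $q_\eta$, and $M_-(\eta)\le P(E_{\eta'})+C'/N$. By a union bound, with probability $1-O(1/N)$ every $E_{\eta'}$ of mass at least $(D+1)(\log N)/N$ contains a simulation. Applying this to the net point nearest to $\hat\eta$ gives $M_-(\hat\eta)=O_P((\log N)/N)$.

If $\kappa<1$, Lemma 6 gives $M_++M_-\asymp H^2$ near $0$. In rows 1–3 we then have $(\log N)/N=o(\Lambda(\delta_N))$. The last claim now follows from Theorem 1. ∎

## Appendix D: The limit law at a jump

*Proof of Theorem 3(a).* Here $\kappa=\beta=0$ and $\delta_N=1/(\sqrt N\log N)$. Fix $L$, and use the regularized loss with $\delta=L\delta_N$ and $\varepsilon=1$. We expand it at $\eta=\delta_Nh$, uniformly over $|h|\le L$.

We begin with the mean. By Lemma 4(i) and (1), $\mathbb E|\tilde R_\eta-R_0|^2\le C\delta^2/(s+\delta)$. So the values of $s$ outside $[\delta\log(1/\delta),\,1/\log(1/\delta)]$ contribute $O(\delta^2\log\log N)$ to $P(\tilde\ell_\eta-\ell_0)$.

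Inside this interval, $\tilde R_\eta=R_\eta$, $s\to0$ and $\eta/\sigma\to0$. At $\theta=\omega+\sigma\rho n$, (6) gives
$$\frac{s}{\delta_N}(R_\eta-R_0)=-\lambda'(\rho+n\cdot Z)\,\nu_h\,n+o(1).$$
By (5), the left side is dominated by $C_L\bar z^4(1+\rho)^{-2}$. Points outside the layer of (G2) contribute $O(\delta^2s^2)$ to $\mathbb E|R_\eta-R_0|^2$. Therefore
$$\mathbb E|R_\eta-R_0|^2=\frac{\delta_N^2}{s}\big(c_1J(h)+o(1)\big),\qquad c_1=\int_{\mathbb R}\lambda'(u)^2\Phi(u)\,du\in(0,\infty).$$
The integral of $1/s$ against $\pi$ over the interval is $(c_\pi/2+o(1))\log N$. By (11),
$$N\log N\cdot P(\tilde\ell_{\delta_Nh}-\ell_0)\to\tfrac12c_1c_\pi J(h).$$

For the fluctuation, let $f_h=(\tilde\ell_{\delta_Nh}-\ell_0)/\delta_N-h\cdot\psi$. The function $\sup_{|h|\le L}|\nabla_hf_h|$ is at most $C\Psi(r)$, which lies in $L^2(P)$. It tends to zero pointwise, by dominated convergence in $s$, and hence also in $L^2(P)$. By (10), $\sup_h|\sqrt N(P_N-P)f_h|\to0$ in probability. With $W_N=\sqrt NP_N\psi$, we obtain, uniformly over $|h|\le L$,
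$$N\log N\cdot P_N(\tilde\ell_{\delta_Nh}-\ell_0)=h\cdot W_N+\tfrac12c_1c_\pi J(h)+o_P(1).\tag{17}$$
Lemma 4(ii) also gives $N\log N\cdot PB\le CN\log N\cdot\delta^2\to0$.

By Theorem 1(a) and the central limit theorem, the pair $(\hat\eta/\delta_N,W_N)$ is tight. Let $(\hat h,W)$ be a subsequential limit in law, so that $W\sim\mathcal N(0,\Sigma_\pi)$. Theorem 2 gives $M_-(\hat\eta)=o_P(\delta_N)$. By (15), $\hat h\in\mathcal C$ almost surely.

Suppose that $\nu_h>0$ everywhere. Then $\Omega_0\subset\Omega_{\delta_Nh}$ for large $N$. If $L\ge|h|$ and $|\hat\eta|\le L\delta_N$, the two comparisons in Lemma 4(ii) yield
$$P_N\tilde\ell_{\hat\eta}\le P_N\ell_{\hat\eta}+P_NB\le P_N\ell_{\delta_Nh}+P_NB\le P_N\tilde\ell_{\delta_Nh}+2P_NB .$$
We pass to the limit using (17), and then let $L\to\infty$. Almost surely, the limiting quadratic is no larger at $\hat h$ than at $h$.

By Assumption 2, a countable set of such $h$ is dense in $\mathcal C$. So $\hat h$ minimizes the quadratic over $\mathcal C$. The minimizer is unique because $J$ is positive definite. This identifies every subsequential limit. ∎

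*Proof of Theorem 3(b).* Let $\alpha\ge1$, put $\theta=\omega+(\rho/\alpha)n$, and substitute $s=u/\alpha$. Under $\pi_\alpha$, the density of $u$ is at most $2\mathrm e^{-u}$ and converges to $\mathrm e^{-u}$. The estimates of Appendix A do not depend on the prior. By (4), for all $\theta\in\Omega_0$,
$$|\psi|\le C\alpha\,\bar\chi(\alpha r),\qquad\bar\chi(\rho)=\int_0^\infty\frac{u\,\mathrm e^{-u}}{(\rho+u)^2}\,du .$$
By (6) and dominated convergence, for each $\rho>0$,
$$\frac{e\cdot\psi(\theta)}{\alpha}\to\nu_e\,\chi(\rho),\qquad\chi(\rho)=\int_0^\infty\frac{\mathrm e^{-u}}{u}\,G'(\rho/u)\,du .$$

The function $\bar\chi$ is $O(\log(1/\rho))$ near $0$ and is at most $\rho^{-2}$, so it is square integrable. Points outside the layer of (G2) contribute $O(\alpha^{-2})$ to $P(e\cdot\psi)^2$. Hence
$$\frac{P(e\cdot\psi)^2}{\alpha}\to c_2J(e),\qquad c_2=\int_0^\infty\chi(\rho)^2d\rho .$$
We have $c_2>0$, because $\chi(\rho)\sim G'(0)\log(1/\rho)$ as $\rho\to0$ and $G'(0)=-\gamma(0)<0$.

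Thus $\Sigma_{\pi_\alpha}/\alpha\to c_2J$, while $c_{\pi_\alpha}=1+\alpha$. The minimizer in (a) is the projection of $-J^{-1}W/(c_1c_\pi)$ onto $\mathcal C$ in the norm $J^{1/2}$. This projection is continuous and positively homogeneous, which proves the claim. ∎
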